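# LOCALLY CONSISTENT MOLLIFIERS FOR CONSTRAINED OPTIMIZATION OF DISCONTINUOUS SYSTEMS

Claude

*Autonomous unpublished manuscript*

## Abstract

A discontinuous constrained problem can be approximated by averaging its objective with a mollifier and slightly enlarging its feasible set. Global minimizers of these approximations are known to converge. We determine when their local minimizers can be trusted. The setting is a bounded, strongly lower semicontinuous, tame objective whose sublevel sets are not pinched, a compact definable feasible set, and local minimizers whose depth is bounded below.

In dimension $n\ge2$, the dilations of a density always lead to true local minimizers and their values if and only if the density is Gaussian or belongs to an explicit Pearson family containing the Student densities. In particular, every compactly supported density fails. However, any density can be repaired, up to an error of order $1/N$, by mixing $N$ widely separated radii. For semialgebraic data this gives one explicit sequence of compactly supported mollifiers that works for all such problems.

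**Key words:** Discontinuous Systems, Averaged Functions, Local Minimizers, O-minimal Structures, Pearson Distributions.

## 1 Introduction

We study local solutions of the problem

$$\text{minimize } F(x) \tag{1}$$

$$\text{subject to } x\in K\subset R^n, \tag{2}$$

where $K$ is compact and $F$ is bounded and may have jumps. After rescaling, $0\le F\le1$. Let $\xi$ be a random vector with density $\psi$, called the mollifier. Ermoliev and Norkin [7], building on Ermoliev, Norkin and Wets [8], replace (1), (2) by

$$\min_{x\in K_\epsilon}F^\theta(x),\qquad F^\theta(x)=\mathbf E F(x+\theta\xi),\qquad K_\epsilon=\{x\mid \operatorname{dist}(x,K)\le\epsilon\}, \tag{3}$$

and let first $\theta\downarrow0$ and then $\epsilon\downarrow0$. For strongly lower semicontinuous $F$, they show that global minimizers of (3) cluster at global minimizers of (1), (2).

The gradient methods used on (3) are local, however. Their guarantees, from Gupal and Norkin [11] to Andrieu, Chopin, Fincato and Gerber [1] and Miasojedow and Zakrzewski [17], concern stationarity defined through the mollifier itself. Norkin, Pichler and Kozyriev [18] use smoothing for global search, and Jo [13] follows minimizers of Gaussian averages near a minimum of power type. None of these results says whether a pronounced local minimum of (3) reflects a minimum of $F$. Near a jump $F^\theta$ does not converge uniformly, so averaging might create a false minimum whose depth does not decrease with $\theta$.

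We show that this happens, and we identify the mollifiers for which it does not. The results concern the *admissible* problems of Definition 2.3: $F$ is strongly lower semicontinuous and tame, $K$ is definable, and the sublevel sets are not pinched. Tameness holds for every expectation $\mathbf Ef(x,\omega)$ with bounded semialgebraic $f$, whatever the law of $\omega$. We call a family of mollifiers *locally consistent* if, on admissible problems, minimizers of any fixed depth can cluster only at true minimizers of that depth, with the correct values.

* For $n\ge2$, the dilations of $\psi$ are locally consistent exactly when $\psi$ lies in a finite-dimensional class $\mathcal P_n$ (Theorems 3.2 and 4.1). No smoothness, symmetry or moments are assumed. The even members of $\mathcal P_n$ are Gaussian or Student densities, and no member has compact support.
* For any $\psi$, averaging over $N$ widely separated radii reproduces the topology of the sublevel sets of $\lim_{\theta\downarrow0}F^\theta$, up to an error of about $n/N$ in the levels (Theorem 5.1). For semialgebraic data this yields an explicit locally consistent sequence (Theorem 5.2).

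We claim nothing about minima whose depth tends to zero, or about the cost of finding deep ones.

Several ideas come from elsewhere. Maximum principles single out Gaussian and Poisson kernels in scale-space theory [2], [9], [15], where they are axioms on position and scale jointly. Deriving a differential equation from a maximum principle is classical [4]. Pearson laws were identified as laws of Brownian perpetuities by Dufresne [6] and by Baldi, Casadio Tarabusi, Figà-Talamanca and Yor [3]. Our definable approximation of integrals follows Karpinski and Macintyre [14]. The use of separated scales is inspired by the telescope construction of Gabrielov and Vorobjov [10].

Section 2 introduces the classes of problems and mollifiers. Sufficiency is proved in Section 3 and necessity in Section 4. Section 5 treats several radii. Section 6 shows that false minima can trap the stochastic gradient method.

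## 2 Some classes of problems and mollifiers

Fix an o-minimal expansion of the real field. The word "definable" refers to it and may be read as "semialgebraic". We use the monotonicity, cell decomposition, triangulation and trivialization theorems from [5]. In particular, definable sets have finitely many connected components, and definable functions are Borel and continuous almost everywhere.

**Definition 2.1** *A lower semicontinuous (lsc) function $F$ is strongly lsc [8] if each $x$ is a limit of continuity points $x^k$ with $F(x^k)\to F(x)$. A bounded function is tame if, on every bounded set, it is a uniform limit of definable functions.*

Tame functions are continuous almost everywhere. Bounded continuous functions are tame, and so are sums and products of tame functions.

**Proposition 2.1** *(i) If $f(x,\omega)$ is bounded and definable and $\omega$ is any random vector, then $\mathbf Ef(x,\omega)$ is tame.*

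*(ii) If $F$ is tame and $\psi$ is any density, then $(x,\theta)\mapsto F^\theta(x)$ is continuous and tame on $\{\theta>0\}$.*

**Proof.** The subgraphs of the functions $f(x,\cdot)$ form a definable family, hence a Vapnik–Chervonenkis class [5, Ch. 5]. For a uniformly bounded, Borel-parametrized class with this property, sample means converge uniformly, almost surely [19, Ch. II]. Each sample mean is definable in $x$, which proves (i).

For (ii), approximate $F$ on a large ball by a bounded definable $\tilde F$. Apply (i) to $\tilde F(x+\theta\xi)1_{\{\|\xi\|\le R\}}$ with $R$ large. Continuity holds because the density of $x+\theta\xi$ depends continuously on $(x,\theta)$ in $L^1$. □

We use three elementary facts without comment.

* If $F$ is continuous at $x$, then $F^\theta(y)\to F(x)$ as $(y,\theta)\to(x,0)$.
* If $F$ is lsc at $x$, the corresponding lower limit is at least $F(x)$.
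* On a compact subset of $\operatorname{int}\{F<t\}$, we have $F^\theta\le t+o(1)$ uniformly as $\theta\downarrow0$.

The next notion is the depth used in simulated annealing [12].

**Definition 2.2** *Let $c>0$. A point $x\in Q$ is a $c$-deep minimizer of $\Phi$ on $Q$ if $\Phi\ge\Phi(x)$ on every compact connected set $\Gamma\subseteq Q$ with $x\in\Gamma$ and $\sup_\Gamma\Phi<\Phi(x)+c$.*

If $F$ is tame and lsc and $K$ is compact and definable, a $c$-deep minimizer $x$ of $F$ on $K$ is a local minimizer. To see this, take a definable $\tilde F$ within $c/3$ of $F$ on $K$. The closure of $\{y\in K\mid\tilde F(y)<F(x)+c/3\}$ contains $x$ and all better feasible points, and $F\le F(x)+2c/3$ on it. It has finitely many components, so a better point sufficiently close to $x$ would lie in the component of $x$. This is impossible.

Write $d(x)=\operatorname{dist}(x,K)$ and

$$O(t,\epsilon)=\operatorname{int}\{F<t\}\cap\{d<\epsilon\}.$$

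**Definition 2.3** *Problem (1), (2) is tame if $F$ is tame and strongly lsc and $K$ is compact and definable. It is admissible if it is also unpinched: for all $x\in K$, $\epsilon>0$ and $t'>t>F(x)$, the points of $O(t,\epsilon)$ sufficiently close to $x$ lie in a single component of $O(t',\epsilon)$.*

The last condition excludes basins that communicate only through boundary points. It holds when all the sets $O(t,\epsilon)$ are connected. It also holds for a continuous function plus a constant penalty outside a closed $n$-dimensional topological manifold with boundary, so corners and cusps are allowed.

**Definition 2.4** *Consider a family of mollifiers with averaged functions $F_k$, indexed by $k\to\infty$ or by $\theta\downarrow0$. It is locally consistent if the following holds for every admissible problem and every $c>0$. Whenever*

$$(x,v)\in\limsup_{\epsilon\downarrow0}\ \limsup_{k}\ \{(y,F_k(y))\mid y\text{ is a $c$-deep minimizer of $F_k$ on }K_\epsilon\}, \tag{4}$$

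*the point $x$ is a $c$-deep minimizer of $F$ on $K$ and $F(x)=v$. Here $\limsup$ denotes the set of cluster points.*

We verify this property through approximate minimizers. For $0<2\delta<c$, let $A(v,c,\delta,\epsilon)$ be the set of $y\in O(v+\delta,\epsilon)$ such that $F\ge v-\delta$ on the component of $O(v+c-\delta,\epsilon)$ containing $y$. Such a point is near the bottom of its basin, and its value is within $\delta$ of $v$.

**Lemma 2.1** *Let the problem be admissible and $x\in K$. Suppose that for every small $\delta>0$ there is $\epsilon_0>0$ with $x\in\operatorname{cl}A(v,c,\delta,\epsilon_0)$. Then $F(x)=v$, and $x$ is a $c$-deep minimizer of $F$ on $K$.*

**Proof.** Lower semicontinuity gives $F(x)\le v$. Let $\Gamma\subseteq K$ be compact and connected, with $x\in\Gamma$ and $\sup_\Gamma F<v+c$. Take $\delta$ so small that $t=v+c-2\delta$ exceeds both $\sup_\Gamma F$ and $v+\delta$.

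Each $z\in\Gamma$ is a limit of continuity points $z^k\in O(t,\epsilon_0)$ with $F(z^k)\to F(z)$. The points of $O(t,\epsilon_0)$ near $z$ lie in one component $D(z)$ of $O(t+\delta,\epsilon_0)$. The map $z\mapsto D(z)$ is therefore locally constant on $\Gamma$, and hence constant.

The component $D(x)$ meets $A(v,c,\delta,\epsilon_0)$, so $F\ge v-\delta$ on it. Thus $F(z)=\lim F(z^k)\ge v-\delta$ for all $z\in\Gamma$. Let $\delta\downarrow0$. The case $\Gamma=\{x\}$ gives $F(x)=v$. □

We turn to mollifiers. Let $m,b\in R$, $q\ge0$, $\nu>0$ and $(b,q)\ne(0,0)$. Denote by $P(m,b,q,\nu)$ the law whose density satisfies

$$\frac{p'(s)}{p(s)}=\frac{b-(\nu+1)(s-m)}{q+(s-m)^2}. \tag{5}$$

For $q>0$ this holds on the whole line and gives the Pearson laws of types IV and VII. For $q=0$ it holds where $b(s-m)>0$, with $p=0$ elsewhere, and gives the shifted and possibly reflected inverse gamma laws. In all cases $p$ is smooth. The fraction in (5) is irreducible, so the law determines its parameters and is not normal.

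**Lemma 2.2** *Let $\mu$ be a probability law on $R$ other than a point mass. Let $a\not\equiv0$ be a nonnegative polynomial of degree at most two, and let $\ell$ be affine. Suppose*

$$\int(ag''+\ell g')\,d\mu=0\qquad\text{for all }g\in C_c^\infty(R). \tag{6}$$

*If $a$ is constant, then $\mu$ is normal. Otherwise, scale (6) so that $a=q+(s-m)^2$, and write $\ell=b+(1-\nu)(s-m)$. Then $\nu>0$, $(b,q)\ne(0,0)$ and $\mu=P(m,b,q,\nu)$.*

**Proof.** By (6), the distribution $(a\mu)'-\ell\mu$ is a constant $C$. Test it on $g(s/R)$, where $g$ is supported in $[1,2]$ and has integral one. This gives $CR=O(R)\,\mu([R,\infty))=o(R)$, so $C=0$.

On each interval where $a>0$, the law therefore has a smooth density with $ap'=(\ell-a')p$. For constant $a$, it is normal. Otherwise we obtain (5). Nonzero solutions behave like $|s|^{-\nu-1}$ at infinity, so $\nu>0$.

If $q=0$, then on either side of $m$ the density is a multiple of $|s-m|^{-\nu-1}e^{-b/(s-m)}$. This function is integrable only on a side where $b(s-m)>0$. Hence $b\ne0$ and $ap$ is smooth at $m$. The equation $(a\mu)'=\ell\mu$ then excludes an atom at $m$. □

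**Definition 2.5** *A density $\psi$ belongs to $\mathcal P_n$ if it is Gaussian, or if there are $m,b\in R^n$, a positive semidefinite matrix $\Sigma$ and $\nu>0$ such that*

$$\langle t,\xi\rangle\sim P(\langle m,t\rangle,\langle b,t\rangle,\langle\Sigma t,t\rangle,\nu)\qquad\text{for all }t\ne0. \tag{7}$$

The choice $b=0$ gives the multivariate Student densities, and an even density must have $m=b=0$. The Gaussian members are the only ones with all moments finite.

Let $B$ and $W$ be independent Brownian motions in $R$ and $R^n$. For arbitrary $m,b,\Sigma,\nu$ as above, put

$$\Theta_s=e^{\sqrt2B_s-\nu s},\qquad X_s=m(1-\Theta_s)+b\int_0^s\Theta_r\,dr+(2\Sigma)^{1/2}\int_0^s\Theta_r\,dW_r. \tag{8}$$

In the Gaussian case take instead $\Theta_s=e^{-s}$ and $b=0$, so that $X_\infty$ is normal with mean $m$ and covariance $\Sigma$. In both cases $(X_s,\Theta_s)$ is continuous, starts at $(0,1)$ and converges almost surely to $(X_\infty,0)$. By independence of increments,

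$$(X_\infty-X_s)/\Theta_s\ \text{ is independent of the past up to time $s$ and has the law of }X_\infty. \tag{9}$$

The next fact is known [3], [6]. We include its short proof.

**Proposition 2.2** *In the non-Gaussian case, $\langle t,X_\infty\rangle$ has the law in (7), unless $\langle b,t\rangle=\langle\Sigma t,t\rangle=0$, in which case it is constant. Consequently every $\psi\in\mathcal P_n$ is the density of some $X_\infty$.*

**Proof.** It suffices to take $n=1$, $m=0$, $\Sigma=q$. For $g\in C_c^\infty$, the function $u(x,\theta)=\mathbf Eg(x+\theta X_\infty)$ is smooth on $\{\theta>0\}$. By (9), $u(X_s,\Theta_s)$ is a martingale. Itô's formula gives

$$qu_{xx}+u_{\theta\theta}+bu_x+(1-\nu)u_\theta=0\qquad\text{at }(0,1).$$

This is (6) with $a=q+s^2$ and $\ell=b+(1-\nu)s$. A point mass satisfies it only if $b=q=0$. Now apply Lemma 2.2. The last assertion follows from the Cramér–Wold theorem. □

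## 3 Deep minimizers of averaged functions

The argument has two steps. Tameness shows that a deep minimizer of (3) remains almost minimal when $\theta$ and $\epsilon$ are also allowed to vary. The process (8) then carries it down to $\theta=0$ inside its basin.

**Lemma 3.1** *Let $K$ be compact and definable, let $u$ be tame on $K_1\times(0,1]$, and let $\eta>0$. There is $\epsilon_0\in(0,1)$ such that for each $\epsilon\in(0,\epsilon_0)$ there is $\theta_0>0$ with the following property. For each $\theta\le\theta_0$ there is a continuous map $r:K_{\epsilon_0}\times(0,\theta_0]\to K_\epsilon$ with*

$$r(x,\theta)=x\quad(x\in K_\epsilon),\qquad |u(r(y,\tau),\theta)-u(y,\tau)|\le\eta\quad\text{for all }(y,\tau).$$

**Proof.** Partition $K_1\times(0,1]$ into finitely many definable sets $S_i$, on each of which $u$ oscillates by at most $\eta$.

We use Hardt's trivialization theorem [5, Ch. 9]. It states that the target of a continuous definable map splits into finitely many definable pieces, over each of which the map is a product projection up to homeomorphism. The homeomorphism can be chosen to turn finitely many given definable subsets into products as well.

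Apply it to $(y,\tau)\mapsto(d(y),\tau)$ and the sets $S_i$. By cell decomposition, one piece contains a set

$$\{(s,\tau)\mid0<s\le\epsilon_0,\ 0<\tau<g(s)\}$$

with $g$ positive and continuous. Given $\epsilon$, choose $\theta_0<\min_{[\epsilon,\epsilon_0]}g$. In the product representation over $[\epsilon,\epsilon_0]\times(0,\theta_0]$, replace the coordinate $s$ by $\epsilon$. Leave the points with $d\le\epsilon$ fixed. This retracts $K_{\epsilon_0}\times(0,\theta_0]$ onto $K_\epsilon\times(0,\theta_0]$.

Apply the theorem again, to $(y,\tau)\mapsto\tau$ on $K_\epsilon\times(0,1]$. After decreasing $\theta_0$, this map is trivial over $(0,\theta_0]$. Replacing $\tau$ by $\theta$ gives a retraction onto $K_\epsilon\times\{\theta\}$. Both retractions map each $S_i$ into itself, so their composition gives $r$. □

The next theorem does not require the problem to be unpinched.

**Theorem 3.1** *Let the problem be tame, $\psi\in\mathcal P_n$, $0<\delta<\min(1,c/2)$ and $\eta=\delta^2/12$. There is $\epsilon_0>0$ such that the following holds for each $\epsilon\in(0,\epsilon_0)$ and all sufficiently small $\theta$. If $|\Phi-F^\theta|\le\eta$ on $K_\epsilon$ and $x$ is a $c$-deep minimizer of $\Phi$ on $K_\epsilon$, then*

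$$\mathbf P\{x+\theta\xi\in A(\Phi(x),c,\delta,\epsilon_0)\}\ge1-\delta .$$

**Proof.** Apply Lemma 3.1 to $u(y,\tau)=F^\tau(y)$, and put $v=\Phi(x)$. Let $\Omega$ be the path component of $(x,\theta)$ in

$$\{(y,\tau)\in K_{\epsilon_0}\times(0,\theta_0]\mid u(y,\tau)<v+c-2\eta\}.$$

We have $|\Phi\circ r-u|\le2\eta$. Thus $r$ maps each path in $\Omega$ starting at $(x,\theta)$ to a path in $K_\epsilon$ starting at $x$ on which $\sup\Phi<v+c$. Since $x$ is $c$-deep, $\Phi\ge v$ on that path. Hence

$$u\ge v-2\eta\quad\text{on }\Omega. \tag{10}$$

Realize $\xi$ as $X_\infty$. Put $Z_s=(x+\theta X_s,\theta\Theta_s)$ and $M_s=u(Z_s)$. By (9), $M_s$ is the conditional expectation of $F(x+\theta\xi)$ given the past. It is therefore a bounded continuous martingale, with $M_0\le v+\eta$.

Let $S$ be the first time at which $\|X_s\|+\Theta_s\ge R$, where $R>1$ is chosen so that $\mathbf P\{S<\infty\}\le\delta/2$. Require $R\theta<\min(\theta_0,\epsilon_0-\epsilon)$. Let $T$ be the first time at which $M_s\ge v+\delta/2$.

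Up to time $S\wedge T$, the path $Z$ lies in $\Omega$. By (10), $M_{s\wedge S\wedge T}-v+2\eta$ is a nonnegative martingale with initial value at most $3\eta$. Doob's inequality gives

$$\mathbf P\{T<\infty,\ S=\infty\}\le6\eta/\delta=\delta/2.$$

So, with probability at least $1-\delta$, we have $S=T=\infty$ and $y=x+\theta\xi$ is a continuity point of $F$. Fix such an outcome. The whole path $Z$ lies in $\Omega$ and tends to $(y,0)$. Moreover $F(y)=\lim M_s\le v+\delta/2$ and $d(y)<\epsilon_0$, so $y\in O(v+\delta,\epsilon_0)$.

Let $D$ be the component of $O(v+c-\delta,\epsilon_0)$ containing $y$, and let $z\in D$ be a continuity point. Let $\Gamma\subset D$ consist of a path from $y$ to $z$ and a small closed ball around $y$. For small $\tau_0$ we have $u<v+c-2\eta$ on $\Gamma\times(0,\tau_0]$. This set is path connected and meets $Z$, so it lies in $\Omega$. By (10),

$$F(z)=\lim_{\tau\downarrow0}u(z,\tau)\ge v-\delta .$$

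Strong lower semicontinuity extends this inequality to the whole open set $D$. □

**Remark.** If $F=\mathbf Ef(\cdot,\omega)$ with $f$ bounded and definable, then $\Phi$ may be a sample mean of $f(\cdot+\theta\xi_i,\omega_i)$. By the proof of Proposition 2.1, one sufficiently large sample serves for all $\theta$.

**Theorem 3.2** *If $\psi\in\mathcal P_n$, then the dilations of $\psi$ are locally consistent.*

**Proof.** Let $(x,v)$ satisfy (4). Then $x\in K$. Fix a small $\delta$, the corresponding $\epsilon_0$ from Theorem 3.1, and $R$ with $\mathbf P\{\|\xi\|\le R\}>\delta$.

There are $c$-deep minimizers $x'$ of (3) to which Theorem 3.1 applies, with $\theta$ arbitrarily small and $(x',F^\theta(x'))$ arbitrarily close to $(x,v)$. Each lies within $R\theta$ of $A(F^\theta(x'),c,\delta,\epsilon_0)$. That set is contained in $A(v,c,2\delta,\epsilon_0)$ once $|F^\theta(x')-v|\le\delta$. Now apply Lemma 2.1. □

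## 4 Necessary conditions on the mollifier

We begin with an explicit false minimum.

**Example 4.1** Let $\xi$ be uniform on the unit disc. Let $F=0$ on $\{x_1/2\le|x_2|\le x_1\}$ and $F=1$ elsewhere. Then $F^\theta(\theta z)=F^1(z)$. For $z_1>1$,

$$F^1(z)=1-\sum_\pm\left[T\Big(\frac{z_1\pm2z_2}{\sqrt5}\Big)-T\Big(\frac{z_1\pm z_2}{\sqrt2}\Big)\right],$$

where $T(s)=\mathbf P\{\xi_1>s\}$ and $T'(s)=-\frac2\pi\sqrt{1-s^2}$ for $|s|<1$. At $z^*=(\sqrt{10/7},0)$ the gradient vanishes, and the Hessian equals $\frac{2}{5\pi\sqrt{10}}\operatorname{diag}(21,9)$.

Hence $\theta z^*$ is a strict local minimizer of $F^\theta$, with a depth independent of $\theta$. Its value is $1-\frac2\pi\arcsin\frac37\approx0.718$. Yet $F$ takes only the values $0$ and $1$, and $F(\theta z^*)=1$.

Such minima occur for every density outside $\mathcal P_n$.

**Theorem 4.1** *Let $n\ge2$, and let $\psi\notin\mathcal P_n$ be any density. There are $c>0$ and an admissible semialgebraic problem on a ball with the following properties.*

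*(i) Every local minimizer is global, and the origin is not a local minimizer.*

*(ii) For every $\epsilon\ge0$ and all small $\theta$, problem (3) has a $c$-deep minimizer $x_\theta$, and $x_\theta\to0$.*

*Consequently, for $n\ge2$, the dilations of a density are locally consistent if and only if it belongs to $\mathcal P_n$.*

A *well* of a continuous function $G$ is a nonempty open set $U$, with compact closure in the domain of $G$, such that $\min_{\overline U}G<\min_{\partial U}G$. Wells persist under small uniform perturbations. Every strict local minimum lies in a well.

**Lemma 4.1** *Let $V$ be a linear space of $C^2$ functions without wells on an open subset of $R^2$. For each point $z$ there are a nonzero positive semidefinite matrix $\Lambda$ and a vector $e$ such that*

$$\operatorname{tr}(\Lambda\nabla^2G(z))+\langle e,\nabla G(z)\rangle=0\qquad\text{for all }G\in V.$$

**Proof.** The subspace $\{\nabla^2G(z)\mid G\in V,\ \nabla G(z)=0\}$ misses the open cone of positive definite matrices. By separation, it is orthogonal to a nonzero positive semidefinite $\Lambda$. The functional $G\mapsto\operatorname{tr}(\Lambda\nabla^2G(z))$ then vanishes whenever $\nabla G(z)=0$. It is therefore a linear function of $\nabla G(z)$. □

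**Proposition 4.1** *Let $n=2$. If no finite linear combination of the functions*

$$G_t(z)=\mathbf P\{\langle t,z+\xi\rangle>0\},\qquad t\ne0,$$

*has a well, then $\psi\in\mathcal P_2$.*

**Proof.** *Step 1: the marginals.* Fix $t\ne0$ and choose linear coordinates with $z_1=\langle t,z\rangle$. For $R>0$, the substitution $z=(x/\theta,R/\theta)$ is a homeomorphism of open half-planes. For each real $\alpha$,

$$\mathbf P\Big\{z_1+\xi_1>\frac\alpha R(z_2+\xi_2)\Big\}=\mathbf P\Big\{\xi_1-\frac\alpha R\xi_2>\frac{\alpha-x}\theta\Big\}\longrightarrow\mathbf P\{x+\theta\xi_1>\alpha\}$$

as $R\to\infty$. The convergence is uniform in $(x,\theta)$, because $\xi_1$ has a continuous distribution function.

It follows that $\mathbf Eg(x+\theta\xi_1)$ has no well in $\{\theta>0\}$ when $g$ is a linear combination of indicators $1_{(\alpha,\infty)}$. By uniform approximation, the same holds for $g\in C_c^\infty$. Lemma 4.1 at $(0,1)$ now gives (6) for the law of $\xi_1$, with $a(s)=\Lambda_{11}+2\Lambda_{12}s+\Lambda_{22}s^2$.

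By Lemma 2.2, each $\langle t,\xi\rangle$ has a smooth density $p_t$ that is normal or satisfies (5). Put $J(t,s)=p_t'(s)/p_t(s)$ where $p_t(s)>0$. For fixed $t$, this is an irreducible fraction in $s$. Its numerator has degree exactly one, and its denominator has degree zero or two. It remains to find how the parameters depend on $t$.

*Step 2: $J$ is rational.* Let $Y$ be the interior of the convex hull of the support of $\xi$. It is nonempty, and $p_t(\langle t,y\rangle)>0$ for $y\in Y$ and $t\ne0$. The gradient and Hessian of $G_t$ at $-y$ are $p_t(\langle t,y\rangle)\,t$ and $-p_t'(\langle t,y\rangle)\,tt^\top$. Lemma 4.1 gives $\Lambda_y\ne0$ and $e_y$ with

$$\langle\Lambda_yt,t\rangle\,J(t,\langle t,y\rangle)=\langle e_y,t\rangle\qquad\text{for all }t\ne0. \tag{11}$$

Fix four distinct points $y^j\in Y$. Call $t$ *regular* if the numbers $s_j=\langle t,y^j\rangle$ are distinct and all $\langle\Lambda_{y^j}t,t\rangle$ are positive. This excludes finitely many lines. For regular $t$, consider the linear equations

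$$M(s_j)=J(t,s_j)D(s_j),\qquad j=1,\dots,4,$$

for the five coefficients of polynomials $M$ and $D$ of degrees at most one and two.

Let $M_t/D_t$ be the irreducible form of $J(t,\cdot)$. For any solution, $MD_t-M_tD$ has degree at most three and four roots, so it vanishes. Since $M_t$ has degree one and is prime to $D_t$, the pair $(M,D)$ is a multiple of $(M_t,D_t)$. The system thus has rank four, and its signed maximal minors give a nonzero solution. By (11), its coefficients are rational in $t$.

Hence $J(t,s)$ agrees, for regular $t$, with a rational function of $(t_1,t_2,s)$. Also $J(\lambda t,\lambda s)=J(t,s)/\lambda$. In lowest terms, therefore, $J=M/D$, where $M$ and $D$ now denote coprime homogeneous polynomials in $(t_1,t_2,s)$ of degrees $k-1$ and $k$.

*Step 3: $k=2$.* The polynomials $M$ and $D$ have finitely many common zeros in the complex projective plane. Choose $y\in Y$ so that the line $s=\langle t,y\rangle$ avoids them and is not a component of $\{MD=0\}$. This is possible because each exclusion removes at most a proper affine subspace of values of $y$.

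The restrictions of $M$ and $D$ to this line are nonzero coprime binary forms. By (11), their ratio is $\langle e_y,t\rangle/\langle\Lambda_yt,t\rangle$, so $k\le2$. By Step 1, $M$ depends on $s$, so $k=2$. For the same reason, no cancellation occurs in $M(t,\cdot)/D(t,\cdot)$ for regular $t$.

If $D$ has no term in $s^2$, then by Step 1 it does not depend on $s$. In that case $J=-(s-\langle m,t\rangle)/\langle\Sigma t,t\rangle$ for some $m$ and $\Sigma$. Otherwise, normalize the coefficient of $s^2$ and complete the square:

$$J(t,s)=\frac{\langle b,t\rangle-(\nu+1)(s-\langle m,t\rangle)}{\langle\Sigma t,t\rangle+(s-\langle m,t\rangle)^2}.$$

Comparison with Step 1 shows that $\Sigma$ is positive semidefinite in both cases, and that $\nu>0$ in the second.

Thus $\langle t,\xi\rangle$ has the law of $\langle t,X_\infty\rangle$ for all regular $t$. By continuity of characteristic functions, $\xi$ has the law of $X_\infty$. Since $\xi$ has a density, no marginal is constant. Proposition 2.2 gives $\psi\in\mathcal P_2$. □

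**Proof of Theorem 4.1.** Suppose that every orthogonal projection of $\xi$ onto a plane had its density in $\mathcal P_2$. Any two vectors lie in a plane. So the marginals $\langle t,\xi\rangle$ would be either all normal, or all of the form $P(m(t),b(t),q(t),\nu)$ with one $\nu$.

In the first case $\xi$ is Gaussian. In the second, $m$ and $b$ are linear on every plane, hence linear. Likewise $q$ is a quadratic form on every plane, hence a quadratic form by the parallelogram identity. Either way $\psi\in\mathcal P_n$, contrary to assumption.

Proposition 4.1 therefore provides an orthogonal projection $\pi$ onto a plane and a function $h$ on that plane, constant on each of finitely many open sectors, such that $\mathbf Eh(z+\pi\xi)$ has a well $U$. Normalize so that $0\le h\le1$. On the boundary rays and at the origin, give $h$ the least of the adjacent values. Put

$$F(x)=\tfrac12(1-\|\pi x\|)_+\,(1+h(\pi x)),\qquad K=\{x\mid\|x\|\le2\}. \tag{12}$$

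This function is semialgebraic and strongly lsc, and it depends only on $\pi x$. In the plane it decreases strictly along open rays until it reaches zero. It also decreases from the origin into a lowest sector. This proves (i).

For $t>0$, each point $x\in O(t,\epsilon)$ can be joined within $O(t,\epsilon)$ to $\pi x$, and then radially to the circle of radius $3/2$. Hence $O(t,\epsilon)$ is connected, and the problem is admissible.

Finally, uniformly on $\overline U$,

$$F^\theta(\theta z)\longrightarrow H(z):=\tfrac12\big(1+\mathbf Eh(z+\pi\xi)\big). \tag{13}$$

Let $2c=\min_{\partial U}H-\min_{\overline U}H$, and let $x_\theta$ minimize $F^\theta$ on $\theta\overline U$. For small $\theta$, we have $F^\theta(x)\ge F^\theta(x_\theta)+c$ whenever $\pi x\in\theta\,\partial U$. A connected set through $x_\theta$ that stays below this level must therefore project into $\theta U$, where $F^\theta\ge F^\theta(x_\theta)$. This proves (ii). □

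## 5 Averaging over several radii

The definition of mollifiers in [7] requires shrinking compact supports but not a fixed shape. This freedom is enough to restore local consistency.

In this section $\psi$ is an arbitrary density. For $\bar\theta=(\theta_1,\dots,\theta_N)$, put

$$F^{\bar\theta}=\frac1N\sum_{j=1}^NF^{\theta_j},\qquad F^*(x)=\lim_{\theta\downarrow0}F^\theta(x).$$

For tame $F$, the limit exists everywhere and is tame, by Proposition 2.1 and the monotonicity theorem. It equals $F$ at continuity points, and $F^*\ge F$ if $F$ is lsc.

We say that a statement holds *for separated radii* if there are $\theta^0>0$ and a function $0<\gamma(\theta)<\theta$, both independent of $N$, such that it holds whenever $\theta_1\le\theta^0$ and $\theta_{j+1}\le\gamma(\theta_j)$ for $j<N$.

Let $Q\subset R^n$ be a triangulated compact set. Denote by $\mu_i(x)$ the barycentric coordinates of $x$, divided by the largest of them. For $0<s<1$, let $\sigma(x,s)$ be the simplex with vertex set $\{i\mid\mu_i(x)>s\}$. Given a number $a_\sigma$ for each simplex, put

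$$L(x)=\int_0^1a_{\sigma(x,s)}\,ds .$$

This is the Lovász extension [16]. It is continuous and equals $a_\sigma$ at the barycenter of $\sigma$. In the coordinates $\mu$, it is affine on each simplex of the barycentric subdivision.

The next theorem shows that, after a change of variables, all the functions $F^{\bar\theta}$ are uniformly close to one such function.

**Theorem 5.1** *Let $F$ be tame with $0\le F\le1$, let $Q$ be compact and definable, and let $0<\eta<1$. There are a triangulation of $Q$, with simplices of any prescribed small diameter, and numbers $a_\sigma$ such that $|F^*-a_\sigma|\le\eta$ on each open simplex $\sigma$, and the following holds. For separated radii there is a homeomorphism $\chi$ of $Q$, preserving each open simplex, with*

$$|F^{\bar\theta}-L\circ\chi|\le n/N+\eta\quad\text{on }Q. \tag{14}$$

*In the semialgebraic structure one can take $\gamma(\theta)=\theta^p$ for some $p>1$.*

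**Proof.** Put $\zeta=\eta/5$. Choose a definable $w(x,\theta)\in[0,1]$ within $\zeta$ of $F^\theta(x)$ on $Q\times(0,1]$. Let $w_0(x)=\lim_{\theta\downarrow0}w(x,\theta)$. The function

$$g(x)=\sup\{\theta\le1\mid |w(x,\tau)-w_0(x)|\le\zeta\text{ for }0<\tau<\theta\}$$

is positive and definable. Partition $Q$ into finitely many small definable sets, on each of which $g$ is continuous and $w_0$ oscillates by at most $\zeta$. Triangulate $Q$ definably so that each open simplex lies in one of these sets [5, Ch. 8]. Let $a_\sigma$ be a value of $w_0$ on $\sigma$. Then $|F^*-a_\sigma|\le2\zeta$ on $\sigma$.

For $0<\beta<1$, let $C_\beta$ be the set of points whose positive coordinates $\mu_i$ are all at least $\beta$. It meets each open simplex in a compact set, so $\inf_{C_\beta}g>0$. For small $\theta$ we can therefore choose $\beta(\theta)\to0$ with $\theta<\inf_{C_{\beta(\theta)}}g$. Then $|F^\theta-a_\sigma|\le3\zeta$ on $\sigma\cap C_{\beta(\theta)}$.

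By uniform continuity, choose $0<\alpha(\theta)<\beta(\theta)$ so that replacing all coordinates $\mu_i\le\alpha(\theta)$ by zero changes $F^\theta$ by at most $\zeta$. Write $I(\theta)=(\alpha(\theta),\beta(\theta))$. We conclude that

$$\text{if no $\mu_i(x)$ lies in $I(\theta)$, then }\ |F^\theta(x)-a_{\sigma(x,s)}|\le4\zeta\ \text{ for }s\in I(\theta). \tag{15}$$

Choose $\gamma$ so that $\beta(\theta')\le\alpha(\theta)$ whenever $\theta'\le\gamma(\theta)$. The intervals $I(\theta_j)$ are then disjoint. A point has at most $n+1$ positive coordinates, and one of them equals $1$. Hence, for each $x$, (15) applies to all but at most $n$ of the radii.

Let $\lambda$ be the mean of the uniform laws on the intervals $I(\theta_j)$. We obtain

$$\Big|F^{\bar\theta}(x)-\int a_{\sigma(x,s)}\,d\lambda(s)\Big|\le n/N+4\zeta .$$

The function $\varphi(s)=(1-\zeta)\lambda([0,s])+\zeta s$ is an increasing homeomorphism of $[0,1]$. Define $\chi$ by $\mu_i(\chi(x))=\varphi(\mu_i(x))$. It is a homeomorphism preserving each open simplex, and

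$$L(\chi(x))=\int a_{\sigma(x,s)}\,d\varphi(s).$$

This differs from the integral against $\lambda$ by at most $\zeta$, which proves (14).

In the semialgebraic case, $\inf_{C_\beta}g$ is a positive semialgebraic function of $\beta$. It exceeds a power of $\beta$ near zero, so $\beta(\theta)=\theta^{1/l}$ is allowed for large $l$. The map $\mu\mapsto x$ is continuous and semialgebraic on a compact set, hence Hölder continuous. Moreover,

$$|F^\theta(x)-F^\theta(x')|\le\big\|\psi-\psi(\cdot-(x-x')/\theta)\big\|_{L^1}. \tag{16}$$

So $\alpha(\theta)=\theta^l$ is also allowed for large $l$ and small $\theta$. We may take $p=l^2$. □

**Corollary 5.1** *Under the assumptions of Theorem 5.1 and for separated radii, the persistent homology modules of the strict sublevel sets of $F^{\bar\theta}$ and $F^*$ on $Q$ are $(n/N+2\eta)$-interleaved in every degree.*

**Proof.** Let $a(x)=a_\sigma$ for $x$ in the open simplex $\sigma$. Let $\Delta_t$ be the subcomplex of the barycentric subdivision spanned by the barycenters with $a_\sigma<t$. Shrink the weights of all other barycenters linearly to zero, renormalizing throughout. This deformation retracts both $\{L<t\}$ and $\{a<t\}$ onto $\Delta_t$.

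The inclusions of $\Delta_t$ commute with increasing $t$, so $L$ and $a$ have isomorphic persistent homology. Now use (14) and $|F^*-a|\le\eta$. □

**Theorem 5.2** *(i) Let the problem be tame and $0<\delta<\min(1,c/2)$. There is $\epsilon_0>0$ such that the following holds for each $\epsilon\in(0,\epsilon_0)$, for separated radii with $N\ge2n/\delta$. Every $c$-deep minimizer $x$ of $F^{\bar\theta}$ on $K_\epsilon$ lies within distance $\epsilon$ of $A(F^{\bar\theta}(x),c,\delta,\epsilon_0)$.*

*(ii) In the semialgebraic structure, for every density $\psi$, the following sequence is locally consistent:*

$$\psi_k(z)=\frac1k\sum_{j=1}^k\theta_{kj}^{-n}\,\psi(z/\theta_{kj}),\qquad\theta_{kj}=\exp(-k^j). \tag{17}$$

**Proof.** Put $\eta=\delta/8$. Lemma 3.1, applied to $u(y,\tau)=F^*(y)$, gives $\epsilon_0$ and, for each $\epsilon<\epsilon_0$, a retraction $r:K_{\epsilon_0}\to K_\epsilon$ with $|F^*\circ r-F^*|\le\eta$. Apply Theorem 5.1 to $Q=K_\epsilon$, with simplices of diameter at most $\epsilon/2$. Then $|F^{\bar\theta}-L\circ\chi|\le5\eta$. Write $v=F^{\bar\theta}(x)$.

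Take the smallest simplex of the subdivision that contains $\chi(x)$, and a vertex of it at which $L$ is least. This vertex is the barycenter of a face $\sigma_0$ of the simplex containing $x$. On the segment from $\chi(x)$ to this vertex, $L\le v+5\eta$. Fix $y_0$ in the open simplex $\sigma_0$. Then

$$\|y_0-x\|\le\epsilon/2,\qquad F(y_0)\le F^*(y_0)\le v+6\eta .$$

We claim that

$$F^*\ge v-6\eta\ \text{ on every connected }\Gamma\subseteq K_\epsilon\text{ through $y_0$ on which }F^*\le v+c-7\eta. \tag{18}$$

Each open simplex $\sigma$ meeting $\Gamma$ has $a_\sigma\le v+c-6\eta$. Since $\Gamma$ is connected, $\sigma$ is joined to $\sigma_0$ by a chain of such simplices in which, of any two consecutive members, one is a face of the other. The edges between their barycenters extend the above segment to a path on which $L\le v+c-6\eta$.

The preimage of this path under $\chi$ starts at $x$, and $F^{\bar\theta}\le v+c-\eta$ on it. Since $x$ is $c$-deep, $F^{\bar\theta}\ge v$ there. Hence $a_\sigma\ge v-5\eta$, which proves (18).

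By strong lower semicontinuity, $y_0\in\operatorname{cl}O(v+7\eta,\epsilon_0)$. Approximating $F$ within $\eta/2$ by a definable function gives a definable open set $S$ with

$$O(v+7\eta,\epsilon_0)\subseteq S\subseteq O(v+\delta,\epsilon_0).$$

One of the finitely many components of $S$, say $S_1$, has $y_0$ in its closure. Let $D$ be the component of $O(v+c-\delta,\epsilon_0)$ containing $S_1$.

The set $D\cup\{y_0\}$ is connected, and $F^*\le v+c-8\eta$ on it. Applying (18) to its image under $r$ gives $F^*\ge v-7\eta$ on $D$. Thus $F\ge v-\delta$ at the continuity points in $D$, and hence throughout $D$. So $S_1\subseteq A(v,c,\delta,\epsilon_0)$, which proves (i).

In (17) we have $\theta_{k1}\to0$ and $\theta_{k,j+1}=\theta_{kj}^k$. By the last assertion of Theorem 5.1, part (i) applies for fixed $\delta$ and $\epsilon$ once $k$ is large. As in the proof of Theorem 3.2, every pair $(x,v)$ in (4) then satisfies $x\in K\cap\operatorname{cl}A(v,c,2\delta,\epsilon_0)$. Lemma 2.1 gives (ii). □

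If $\psi$ is smooth with compact support, then (17) is a family of mollifiers in the sense of [7].

**Remark.** Part (i) applies to every depth $c>4n/N$ when $N>2n$. For $n\ge2$ and $\psi\notin\mathcal P_n$, the order $1/N$ cannot be improved. Take $F$, $U$ and $c$ from the proof of Theorem 4.1. Fix $N$, and let $\theta_1$ and all ratios $\theta_{j+1}/\theta_j$ tend to zero. By (16), the functions $F^{\theta_j}(\theta_Nz)$ with $j<N$ become constant on $\overline U$. By (13), $F^{\bar\theta}$ then has $(c/N)$-deep minimizers tending to the origin.

## 6 On numerical optimization procedures

Consider the stochastic mollifier gradient method of [7], with the radius decreasing during the run:

$$x^{k+1}=\Pi_{K_\epsilon}(x^k-\rho_kg^k),\qquad \mathbf E\{g^k\mid\text{past}\}=\nabla F^{\theta_k}(x^k),\qquad\|g^k\|\le C/\theta_k. \tag{19}$$

Here $\Pi_{K_\epsilon}$ is the projection onto $K_\epsilon$. Put $\lambda_k=\rho_k/\theta_k^2$ and assume

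$$\theta_k\to0,\qquad\sum_k\lambda_k^2<\infty,\qquad\theta_k/\theta_{k+1}-1=o(\lambda_k). \tag{20}$$

For example, $\rho_k=k^{-7/8}$ and $\theta_k=k^{-1/8}$ satisfy (20), as well as the usual conditions $\sum\rho_k=\infty$ and $\sum\rho_k^2<\infty$.

**Proposition 6.1** *Let $n=2$, let $\psi$ be smooth with compact support, and consider problem (12). Assume (20). There is a nonempty open set $V$ such that method (19), started at time $k_0$ in $\theta_{k_0}V$, converges to the origin with probability tending to one as $k_0\to\infty$. The origin is not a local minimizer.*

**Proof.** Here $H$ is smooth and (13) holds in $C^1(\overline U)$. By Sard's theorem, choose an interval $[a,a+2e]$, with $e>0$, strictly between $\min_{\overline U}H$ and $\min_{\partial U}H$ and free of critical values of $H$ on $\overline U$. Let $V=\{z\in U\mid H(z)<a\}$ and $z^k=x^k/\theta_k$.

While $z^k\in U$ and $k$ is large, the projection is inactive and $z^{k+1}-z^k=O(\lambda_k)$. Taylor's formula and (20) give

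$$H(z^{k+1})=H(z^k)-\lambda_k\big(\|\nabla H(z^k)\|^2+o(1)\big)+m_k .$$

The error $o(1)$ is uniform, and the $m_k=O(\lambda_k)$ are martingale differences. Set $m_k=0$ after the first exit from $U$. By Doob's inequality, with probability tending to one, all partial sums of the $m_k$ from time $k_0$ lie in $[-e/2,e/2]$.

For large $k_0$, the drift is nonpositive while $a\le H(z^k)\le a+2e$. On the above event, every excursion above level $a$ therefore stays below $a+e+o(1)$. The set $\{z\in\overline U\mid H(z)\le a+2e\}$ is a compact subset of $U$, so a single step cannot leave $U$ from it. Hence $x^k\in\theta_kU$ for all $k\ge k_0$, and $x^k\to0$. □

Thus shrinking the radius need not release the method from a false minimum. On admissible problems, there are two ways to remove all such minima of fixed depth. One can use a mollifier from $\mathcal P_n$ and return the randomized point $x+\theta\xi$, as in Theorem 3.1. Or one can keep any mollifier and draw the radius at random from a separated list, as in Theorem 5.2. The radii in (17) decrease doubly exponentially, so the first option is the more practical.

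## References

[1] Andrieu C., Chopin N., Fincato E. and Gerber M. (2025), Convergence of a class of gradient-free optimisation schemes when the objective function is noisy, irregular, or both, arXiv:2512.03225.

[2] Babaud J., Witkin A.P., Baudin M. and Duda R.O. (1986), Uniqueness of the Gaussian kernel for scale-space filtering, IEEE Trans. Pattern Anal. Mach. Intell., Vol. 8, pp. 26-33.

[3] Baldi P., Casadio Tarabusi E., Figà-Talamanca A. and Yor M. (2001), Non-symmetric hitting distributions on the hyperbolic half-plane and subordinated perpetuities, Rev. Mat. Iberoam., Vol. 17, pp. 587-605.

[4] Bony J.-M. (1967), Détermination des axiomatiques de théorie du potentiel dont les fonctions harmoniques sont différentiables, Ann. Inst. Fourier, Vol. 17, pp. 353-382.

[5] van den Dries L. (1998), *Tame Topology and O-minimal Structures*, Cambridge University Press.

[6] Dufresne D. (1990), The distribution of a perpetuity, with applications to risk theory and pension funding, Scand. Actuarial J., pp. 39-79.

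[7] Ermoliev Yu.M. and Norkin V.I. (1996), Constrained Optimization of Discontinuous Systems, Working Paper WP-96-078, IIASA, Laxenburg.

[8] Ermoliev Yu.M., Norkin V.I. and Wets R.J-B. (1995), The minimization of semicontinuous functions: mollifier subgradients, SIAM J. Control Optim., Vol. 33, pp. 149-167.

[9] Felsberg M. and Sommer G. (2002), The Poisson Scale-Space: A Unified Approach to Phase-Based Image Processing in Scale-Space, Report 0208, Christian-Albrechts-Universität Kiel.

[10] Gabrielov A. and Vorobjov N. (2009), Approximation of definable sets by compact families, and upper bounds on homotopy and homology, J. London Math. Soc., Vol. 80, pp. 35-54.

[11] Gupal A.M. and Norkin V.I. (1977), An algorithm for minimization of discontinuous functions, Kibernetika, No. 2, pp. 73-75.

[12] Hajek B. (1988), Cooling schedules for optimal annealing, Math. Oper. Res., Vol. 13, pp. 311-329.

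[13] Jo H. (2026), From nonsmooth minima to smooth branches via heat kernel regularization, arXiv:2604.05372.

[14] Karpinski M. and Macintyre A. (1997), Approximating the volume of general Pfaffian bodies, Lecture Notes in Computer Science 1261, Springer, pp. 162-173.

[15] Koenderink J.J. (1984), The structure of images, Biol. Cybern., Vol. 50, pp. 363-370.

[16] Lovász L. (1983), Submodular functions and convexity, in: *Mathematical Programming: The State of the Art*, Springer, pp. 235-257.

[17] Miasojedow B. and Zakrzewski K. (2026), Stochastic mollified gradient descent: zeroth-order optimization of Borel measurable objectives, arXiv:2612.07387.

[18] Norkin V., Pichler A. and Kozyriev A. (2023), Constrained global optimization by smoothing, arXiv:2308.08422.

[19] Pollard D. (1984), *Convergence of Stochastic Processes*, Springer, New York.
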